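# Jamming of the Progress Function Bundle Method and Osgood's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex bundle method with a progress function produces F. John points, which may carry no information about the objective. We show that, for a range of admissible parameters, it can converge to a non-optimal point of a linear function on a rectangle described by a $C^{1,1}$ inequality. We then study a first-order variant with a stricter acceptance test and a downshift adapted to a modulus $\omega$. The starting point is strictly feasible and has a bounded level set, the constraint is lower-$C^{1,\omega}$, and the objective is lower- or upper-$C^{1,\omega}$. We prove that every infinite run on such problems has an asymptotic Karush–Kuhn–Tucker accumulation point if and only if $\omega$ satisfies Osgood's condition $\int_0 du/\omega(u)=+\infty$. If a step may use only a part $\sigma(u)$ of the constraint slack $u$, the exact criterion becomes $\int_0 du/\omega(\sigma(u))=+\infty$.

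**Keywords:** Nonsmooth optimization, bundle method, progress function, sequential optimality condition, lower-$C^1$ function, Osgood condition

## 1. Introduction

Bundle methods are a standard tool for problems of the form

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& h(x)\leqslant 0,\quad x\in\mathbf C,\end{array}\tag{1}$$

where $f,h$ are locally Lipschitz on $\mathbb R^n$ and $\mathbf C$ is closed and convex. In the work of Mifflin [14] and Kiwiel [11], the constraint is handled by decreasing $\max\{f(\cdot)-f(x),h(\cdot)\}$ from the current feasible point $x$. Polak's progress function [17] reduces to this expression at feasible points, and it was combined with proximity control in [4, 8]. Dao [7] proved that the resulting algorithm has only F. John accumulation points if $h$ is lower-$C^1$ and $f$ is lower- or upper-$C^1$. Recent complexity results for related methods [10, 13] also concern F. John points when no constraint qualification is assumed.

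The alternative in [7, Theorem 9.1] is that an accumulation point $x^*$ is either a Karush–Kuhn–Tucker (KKT) point or a critical point of $h$ on $\mathbf C$. The second case does not involve $f$. Sequential optimality conditions [3] remain informative at such points. Penalty and barrier methods are known to attain conditions of this type [18], while Newton's method on the KKT system may fail to do so [2]. We ask whether the progress function keeps track of the objective when it leads to a critical point of $h$. An infinite run will be said to *jam* if none of its accumulation points is an asymptotic KKT point in the sense of Definition 2.1.

For the algorithm of [7] the answer is negative, already with $C^{1,1}$ data (Proposition 7.3). Its acceptance test permits the loss of a fixed fraction of the slack $u=-h(x)$ at each step. We therefore compare the model error only with the part of the predicted progress that is not due to the slack. We also linearize and downshift $f$ and $h$ separately.

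For this method the answer depends on the position of the data between lower-$C^2$ and lower-$C^1$, measured by a modulus $\omega$ that also determines the downshift. Suppose that a step may use an amount $\sigma(u)\leqslant u$ of the slack, the classical choice being $\sigma(u)=u$. For strictly feasible starting points with bounded level sets, our main result, Theorem 6.1, states that no run jams if and only if

$$\int_0^1\frac{du}{\omega(\sigma(u))}=+\infty.\tag{2}$$

This is Osgood's uniqueness condition [16] for the equation $\dot u=-\omega(\sigma(u))$, with the decrease of $f$ in the role of time. For the classical progress function it admits lower-$C^2$ data and log-Lipschitz gradients, and it excludes every Hölder exponent less than one. In that case the threshold is sharp for the constraint and for the objective separately. For each modulus some $\sigma$ satisfies (2), but no $\sigma$ serves all $C^1$ problems. We know of no earlier criterion of this kind for a method of centers or a bundle method.

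Sections 2–4 introduce the optimality condition, the function classes and the algorithm. Sections 5 and 6 analyze the inner and outer loops. The examples of jamming are constructed in Section 7.

## 2. Progress function

We write $\partial$ for the Clarke subdifferential [6], $N_{\mathbf C}$ for the normal cone, and $\mathcal F$ for the feasible set of (1). Throughout, the starting point $x^1\in\mathbf C$ satisfies $h(x^1)<0$, and

$$\mathcal L=\{x\in\mathcal F: f(x)\leqslant f(x^1)\}$$

is bounded, hence compact.

An *allowance* is a nondecreasing function $\sigma:(0,+\infty)\to(0,+\infty)$ with $\sigma(u)\leqslant u$. At a point $x$ with slack $u=-h(x)>0$ we use the *progress function*

$$F(y,x)=\max\{f(y)-f(x),\ h(y)-h(x)-\sigma(u)\}.$$

For $\sigma(u)=u$ this is the progress function of [7] at strictly feasible points. Bounding the increase of $h$ by a function of the slack is an idea familiar from discrete control barrier functions [1]. When $x$ is understood, we abbreviate $\sigma(u)$ to $\sigma$.

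**Definition 2.1.** A point $x^*\in\mathcal F$ is an *asymptotic KKT point* if there are $g\in\partial f(x^*)$, points $z^\nu\in\mathbf C$ converging to $x^*$, and numbers $\lambda_\nu\geqslant0$ such that

$$\operatorname{dist}\big(-g,\ \lambda_\nu\partial h(z^\nu)+N_{\mathbf C}(z^\nu)\big)\to0,\qquad \lambda_\nu h(z^\nu)\to0 .$$

For $C^1$ data and $\mathbf C=\mathbb R^n$, this is the complementary approximate KKT condition of [3], which holds at every local minimum.

**Lemma 2.2.** *Let $x^*$ be an asymptotic KKT point.*

(i) *If $h(x^*)<0$, then $0\in\partial f(x^*)+N_{\mathbf C}(x^*)$. If $0\notin\partial h(x^*)+N_{\mathbf C}(x^*)$, then $x^*$ is a KKT point.*

(ii) *If $f$ is convex and $h$ is quasiconvex, then $f(x^*)\leqslant f(y)$ for all $y\in\mathbf C$ with $h(y)<0$.*

*Proof.* (i) In the first case $\lambda_\nu\to0$. In the second case $\lambda_\nu$ is bounded, since otherwise division by $\lambda_\nu$ would give $0\in\partial h(x^*)+N_{\mathbf C}(x^*)$. In both cases we pass to the limit.

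(ii) By (i) we may assume $h(x^*)=0$, so that $h(y)<h(z^\nu)$ for large $\nu$. Quasiconvexity gives $\nabla h(z)^\top(y-z)\leqslant0$ at all points of differentiability $z$ near $z^\nu$. Hence $w^\top(y-z^\nu)\leqslant0$ for every $w\in\partial h(z^\nu)$, and the same holds for $w\in N_{\mathbf C}(z^\nu)$. Therefore $g^\top(y-x^*)\geqslant0$, and convexity of $f$ completes the proof. $\square$

## 3. Lower-$C^{1,\omega}$ and upper-$C^{1,\omega}$ functions

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,+\infty)$ with $\omega(0)=0$. Put $\Omega(r)=r\omega(r)$. Since $\omega(r)/r$ is nonincreasing, we have $\Omega(a+b)\leqslant4\Omega(a)+4\Omega(b)$. Distinguishing the cases $r\leqslant a$ and $r>a$, we also get

$$\omega(r)\leqslant\omega(a)+\sqrt{\Omega(r)\,\omega(a)/a}\qquad(r\geqslant0,\ a>0).\tag{3}$$

A locally Lipschitz function $p$ is *lower-$C^{1,\omega}$* at $x_0$ if, for some $K_0$ and all $y,z$ near $x_0$,

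$$p(z)\geqslant p(y)+g^\top(z-y)-K_0\,\Omega(\|z-y\|)\quad\text{for all }g\in\partial p(y).\tag{4}$$

It is *upper-$C^{1,\omega}$* if $-p$ is lower-$C^{1,\omega}$. These are the semiconvex and semiconcave functions of [5], and $\omega(r)=r$ gives the lower- and upper-$C^2$ functions. We write $p\in C^{1,\omega}$ if $\|\nabla p(y)-\nabla p(z)\|=O(\omega(\|y-z\|))$ on bounded sets. Such a function has both properties.

Problem (1) is *of class $\omega$* if, at each point of $\mathcal L$, $h$ is lower-$C^{1,\omega}$ and $f$ is lower- or upper-$C^{1,\omega}$.

**Remark 3.1.** Suppose that, as in [7], $h$ is lower-$C^1$ and $f$ is lower- or upper-$C^1$ at each point of $\mathcal L$. Then (1) is of class $\omega$ for some $\omega$. Indeed, a local representation $p=\max_{s\in S}G(\cdot,s)$ yields (4) with any modulus of uniform continuity of $\nabla_1G$. It remains to cover $\mathcal L$ by finitely many neighborhoods and add the moduli.

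## 4. Tangent program and acceptance test

Fix the serious iterate $x$ and a constant $c>0$. For $p\in\{f,h\}$, $y\in\mathbf C$ and $g\in\partial p(y)$, let

$$e=\max\{p(x)-p(y)-g^\top(x-y),\ c\,\Omega(\|y-x\|)\}.\tag{5}$$

The *plane of $f$ drawn at $y$* is $-e+g^\top(\cdot-x)$, and the *plane of $h$ drawn at $y$* is $-\sigma-e+g^\top(\cdot-x)$. This is the downshift of [14] applied to each branch of $F$; non-quadratic locality measures are used in [11]. For $y=x$ we have $e=0$, and we obtain two *exactness planes* $m_0^f$ and $m_0^h$.

A convex combination of planes has the form $-\beta\sigma-e+g^\top(\cdot-x)$, where $\beta$ is the total weight of the planes of $h$. The number $\beta$ is stored with the combination. A *working model* $\phi_k$ is a maximum of finitely many such combinations, including $m_0^f$ and $m_0^h$.

The trial step $y^k$ solves the *tangent program*

$$\text{minimize}\quad\phi_k(y)+\frac{\tau_k}{2}\|y-x\|^2\quad\text{subject to}\quad y\in\mathbf C.\tag{6}$$

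Its optimality condition provides a convex combination of the pieces of $\phi_k$ active at $y^k$, the *aggregate plane*

$$m_k^*=-\beta_k\sigma-e_k^*+g_k^{*\top}(\cdot-x),$$

and a vector $n_k\in N_{\mathbf C}(y^k)$ such that

$$v_k:=\tau_k(x-y^k)=g_k^*+n_k .$$

Put $\alpha_k=1-\beta_k$ and $\ell_k=\|y^k-x\|$. The *net predicted progress* is

$$\pi_k:=-\phi_k(y^k)-\beta_k\sigma=e_k^*+n_k^\top(y^k-x)+\tau_k\ell_k^2.\tag{7}$$

All three terms on the right are nonnegative.

The *cutting plane* $m_k$ is a plane drawn at $y^k$ for a branch that attains the maximum in $F(y^k,x)$. With $M_k=\max\{m_0^f,m_0^h,m_k\}$, the test quotients are

$$\rho_k=1-\frac{F(y^k,x)-\phi_k(y^k)}{\pi_k},\qquad \tilde\rho_k=1-\frac{M_k(y^k)-\phi_k(y^k)}{\pi_k}.$$

In [7] the denominator is the full predicted progress $-\phi_k(y^k)$. We omit the second-order term and the recycling of planes that are optional there.

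**Algorithm 4.1. Proximity control with net progress test.**

Parameters: $0<\gamma<\tilde\gamma<1<\theta$, $\ 0<\kappa\leqslant T$, $\ c>0$, a modulus $\omega$ and an allowance $\sigma$. Start with $j=1$.

- **Step 1** (Stopping test). Stop if $0\in\partial f(x^j)+N_{\mathbf C}(x^j)$.
- **Step 2** (Inner loop initialization). Put $x=x^j$, $k=1$, $\phi_1=\max\{m_0^f,m_0^h\}$, and choose $\tau_1\in[\kappa,T]$.
- **Step 3** (Tangent program). Solve (6), and compute $m_k^*$ and $\pi_k$.
- **Step 4** (Acceptance test). If $\rho_k\geqslant\gamma$, put $x^{j+1}=y^k$, increase $j$, and go to Step 1.
- **Step 5** (Working model update). Let $\phi_{k+1}$ be the maximum of $m_0^f,m_0^h,m_k,m_k^*$ and any selection of the pieces of $\phi_k$.
- **Step 6** (Proximity control). Put $\tau_{k+1}=\theta\tau_k$ if $\tilde\rho_k\geqslant\tilde\gamma$, and $\tau_{k+1}=\tau_k$ otherwise. Increase $k$ and go to Step 3.

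Let $\delta_j=\beta_k\sigma+\gamma\pi_k$, evaluated at the accepted trial step of the $j$th inner loop. Write $u_j=-h(x^j)$ and $\sigma_j=\sigma(u_j)$. Acceptance means $F(x^{j+1},x^j)\leqslant-\delta_j$, that is,

$$f(x^{j+1})\leqslant f(x^j)-\delta_j,\qquad u_{j+1}\geqslant u_j-\sigma_j+\delta_j.\tag{8}$$

Since $\phi_k\geqslant m_0^f$, (7) gives $\kappa\ell_k\leqslant\|\nabla m_0^f\|$. Hence there is a closed ball $D$ containing the unit neighborhood of $\mathcal L$ and all trial steps issued from points of $\mathcal L$. Let $\Lambda$ bound the subgradients of $f$ and $h$ on $D$. Then

$$\beta_k\sigma+\tau_k\ell_k^2\leqslant\beta_k\sigma+\pi_k\leqslant\Lambda\ell_k.\tag{9}$$

If $\pi_k=0$, then $\ell_k=\beta_k=e_k^*=0$. In that case $g_k^*\in\partial f(x)$ by (5), and the stopping test would have been met. Thus $\pi_k>0$ and $\ell_k>0$ in every inner loop. By (8), all serious iterates are strictly feasible and lie in $\mathcal L$.

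## 5. Analysis of the inner loop

In this section (1) is of class $\omega$. To each tangent program we attach

$$r_k=\Omega^{-1}(\pi_k),\qquad E_k=\|v_k\|+\omega(r_k),\qquad R_k=\frac{\beta_ku+E_k}{\alpha_k}\in(0,+\infty].$$

We call $R_k$ the *residual*. A null step with $\tilde\rho_k\geqslant\tilde\gamma$ is called an *increase step*.

**Lemma 5.1.** *There is a constant $K$, independent of $x\in\mathcal L$, with the following properties.*

(i) *For each plane of $h$ drawn at a point of $D$, and each $z\in D$,*
$$h(z)-h(x)\geqslant g^\top(z-x)-K\big(e+\Omega(\|z-x\|)\big).$$

(ii) *At each increase step, $\tau_k\leqslant K\omega(\ell_k)/\ell_k$ and $E_k\leqslant K\omega(\ell_k)$.*

*Proof.* By compactness there are $\varrho>0$ and $K_0$ such that, on every ball $B(x,\varrho)$ with $x\in\mathcal L$, inequality (4) holds for $h$ and for one of $f$ and $-f$.

(i) Let the plane be drawn at $y$. If $y,z\in B(x,\varrho)$, then (4) and (5) give
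$$h(z)-h(x)\geqslant g^\top(z-x)-e-4K_0\Omega(\|y-x\|)-4K_0\Omega(\|z-x\|),$$
and $\Omega(\|y-x\|)\leqslant e/c$. Otherwise $e+\Omega(\|z-x\|)\geqslant\min\{c,1\}\,\Omega(\varrho)$, and the claim follows from the boundedness of $h(z)-h(x)-g^\top(z-x)$.

(ii) We first show that $F(y^k,x)-M_k(y^k)\leqslant K_1\Omega(\ell_k)$ for some constant $K_1$. For $\ell_k\geqslant\varrho$ this holds because the left side is at most $2\Lambda\ell_k$. Let $\ell_k<\varrho$, and let $p$ be the branch used for $m_k$. If $p$ satisfies (4), then
$$F(y^k,x)-m_k(y^k)=e-\big(p(x)-p(y^k)-g^\top(x-y^k)\big)\leqslant(c+K_0)\Omega(\ell_k).$$
Otherwise $p=f$ and $-f$ satisfies (4). As in [7], we then use the exactness plane, for which $F(y^k,x)-m_0^f(y^k)\leqslant K_0\Omega(\ell_k)$.

At an increase step $\tilde\rho_k-\rho_k>\tilde\gamma-\gamma$. Hence $\pi_k\leqslant K_2\Omega(\ell_k)$ with $K_2=K_1/(\tilde\gamma-\gamma)$. Now (7) gives $\|v_k\|=\tau_k\ell_k\leqslant K_2\omega(\ell_k)$, and (3) with $a=\ell_k$ gives $\omega(r_k)\leqslant(1+\sqrt{K_2})\omega(\ell_k)$. $\square$

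The multipliers $\beta_k/\alpha_k$ may be unbounded, so a convex combination of subgradients of $h$ at different points is not enough for Definition 2.1. The next lemma replaces it by a subgradient at a single point.

**Lemma 5.2.** *Consider a sequence of tangent programs whose serious iterates converge to $x^*$.*

(i) *If $\beta u+E\to0$ along the sequence, then $x^*$ is an F. John point.*

(ii) *If $R\to0$ along the sequence, then $x^*$ is an asymptotic KKT point.*

*Proof.* We suppress the index. In both cases $E\to0$, so $r$, $\pi$, $v$ and $\ell$ tend to $0$. Write $g^*=\alpha g^f+\beta g^h$, where $g^f$ and $g^h$ are the weighted means of the slopes of the planes of $f$ and of $h$. A mean with zero weight is taken to be $0$.

By (5) and (7), the planes drawn at distance at least $\varepsilon$ from $x$ have total weight at most $\pi/(c\Omega(\varepsilon))$. Since $\partial f$ is upper semicontinuous, convex-valued and bounded on $D$, it follows that $\operatorname{dist}(g^f,\partial f(x^*))\to0$ whenever $\pi/\alpha\to0$. The same holds for $g^h$ whenever $\pi/\beta\to0$.

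(i) Pass to a subsequence on which $\alpha$, $g^f$ and $g^h$ converge. Taking limits in $v-g^*\in N_{\mathbf C}(y)$, we obtain
$$0\in\bar\alpha\,\partial f(x^*)+\bar\beta\,\partial h(x^*)+N_{\mathbf C}(x^*),\qquad \bar\alpha+\bar\beta=1,\qquad\bar\beta h(x^*)=0.$$

(ii) We have $\pi/\alpha\leqslant rR\to0$, so we may assume that $g^f\to g\in\partial f(x^*)$ and $r\leqslant1$. Define
$$\chi(z)=\alpha\,(g^f)^\top(z-x)+\beta\,(h(z)-h(x)),$$
and let $z\in\mathbf C$ with $\|z-x\|\leqslant r$. Averaging Lemma 5.1(i) gives
$$\chi(z)\geqslant g^{*\top}(z-x)-K(e^*+\Omega(r)).$$
Moreover $n^\top(z-x)\leqslant n^\top(y-x)\leqslant\pi$, so $g^{*\top}(z-x)\geqslant-r\|v\|-\pi$. Since $e^*\leqslant\pi=r\omega(r)$, we get
$$\chi(z)\geqslant-K'rE,\qquad K'=2K+1.$$

Now let $z$ minimize $\chi+2K'E\|\cdot-x\|$ over $\mathbf C\cap B(x,r)$. Comparison with the value $0$ at $x$ shows that $\|z-x\|\leqslant r/2$. Thus $z$ is a local minimum on $\mathbf C$. Dividing its optimality condition by $\alpha$ and putting $\lambda=\beta/\alpha$, we find
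$$\operatorname{dist}\big(-g^f,\ \lambda\partial h(z)+N_{\mathbf C}(z)\big)\leqslant2K'R\to0 .$$
Finally, $\lambda|h(z)|\leqslant(\beta u+\Lambda r)/\alpha\to0$, because $r\leqslant\omega(r)/\omega(1)$. $\square$

**Proposition 5.3.** *Every inner loop ends after finitely many trial steps.*

*Proof.* Suppose that the loop at $x$ is infinite. We find a subsequence with $R_k\to0$. Since $h(x)<0$, Lemmas 5.2(ii) and 2.2(i) then contradict the failure of the stopping test.

If there are infinitely many increase steps, then $\tau_k\to+\infty$. By (9), $\ell_k\to0$ and $\beta_k\to0$. Lemma 5.1(ii) gives $R_k\to0$ along the increase steps.

Otherwise $\tau_k=\tau$ for large $k$, and we follow the aggregation argument of [11, 15]. Let $\Psi_k\leqslant0$ be the optimal value of (6). The point $y^k$ also minimizes $m_k^*+\frac\tau2\|\cdot-x\|^2$ over $\mathbf C$, and $\phi_{k+1}\geqslant m_k^*$. Therefore
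$$\Psi_{k+1}\geqslant\Psi_k+\tfrac\tau2\|y^{k+1}-y^k\|^2 .$$
Hence $\Psi_k$ converges and $y^{k+1}-y^k\to0$. The models are $\Lambda$-Lipschitz, so $\phi_{k+1}(y^k)-\phi_k(y^k)\to0$. From $\tilde\rho_k<\tilde\gamma$ and $M_k\leqslant\phi_{k+1}$ we get
$$(1-\tilde\gamma)\pi_k\leqslant\phi_{k+1}(y^k)-\phi_k(y^k)\to0 .$$
By (7) and (9), $\ell_k$, $v_k$ and $\beta_k$ tend to $0$, and so does $R_k$. $\square$

## 6. Convergence of the outer loop

**Theorem 6.1.** *Fix the parameters of Algorithm 4.1, including $\omega$ and $\sigma$. Consider runs from strictly feasible starting points with $\mathcal L$ bounded. On a problem of class $\omega$, a run either stops at a KKT point, or it is infinite and all its accumulation points are F. John points. Moreover, the following statements are equivalent.*

(i) *Condition (2) holds.*

(ii) *On every problem of class $\omega$, every infinite run has an accumulation point that is an asymptotic KKT point.*

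(iii) *No run jams on a problem in $\mathbb R^2$ with $f$ linear and $h\in C^{1,\omega}$ quasiconvex.*

*If $\sigma(u)=u$, they are also equivalent to the following.*

(iv) *No run jams on a problem in $\mathbb R^2$ with $f\in C^{1,\omega}$ and $h\in C^{1,1}$ quasiconvex.*

In the next two lemmas the problem is of class $\omega$ and the run is infinite. Then $\sum_j\delta_j<+\infty$ by (8). We assume that

$$R_k\geqslant\varepsilon>0\quad\text{in all tangent programs of all inner loops } j\geqslant j_0,\tag{10}$$

and show that (2) fails. Put $\bar u=\max_{\mathcal L}|h|$.

**Lemma 6.2.** *Under (10), there is a constant $A$ such that $\tau_k\leqslant A\,\omega(\sigma_j)/\sigma_j$ throughout the $j$th inner loop, for every $j\geqslant j_0$.*

*Proof.* Consider an increase step, and let $\bar\beta=\min\{1/2,\varepsilon/(4\bar u)\}$. If $\beta_k\geqslant\bar\beta$, then $\ell_k\geqslant\bar\beta\sigma_j/\Lambda$ by (9). If $\beta_k<\bar\beta$, then (10) and Lemma 5.1(ii) give
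$$\varepsilon/2\leqslant\varepsilon\alpha_k\leqslant\varepsilon/4+K\omega(\ell_k),$$
so $\ell_k$ is bounded below by a positive constant.

Since $\sigma_j\leqslant\bar u$, in both cases $\ell_k\geqslant b_0\sigma_j$ for a constant $b_0\in(0,1]$. Lemma 5.1(ii) now yields
$$\tau_{k+1}=\theta\tau_k\leqslant\theta K\frac{\omega(b_0\sigma_j)}{b_0\sigma_j}\leqslant\frac{\theta K}{b_0}\,\frac{\omega(\sigma_j)}{\sigma_j}.$$
It remains to note that $\tau_1\leqslant T$ and $\omega(\sigma_j)/\sigma_j\geqslant\omega(\bar u)/\bar u$. $\square$

**Lemma 6.3.** *Let $\psi(u)=u+\omega(\sigma(u))$. Under (10), we have $u_j\to0$, and there is a constant $A_1$ such that*
$$\sigma_j-\delta_j\leqslant A_1\psi(u_j)\,\sigma_j\qquad(j\geqslant j_0).$$

*Proof.* Let $\alpha,\beta,\pi,v,r,\tau$ refer to the accepted trial step of the $j$th loop. By (7), $\|v\|^2\leqslant\tau\pi$.

Suppose that $u_j$ stays away from $0$ along a subsequence. Then so does $\sigma_j$, and $\tau$ is bounded there by Lemma 6.2. Since $\delta_j\to0$, the quantities $\beta$, $\pi$ and $v$ tend to $0$ along this subsequence, contrary to (10). Hence $u_j\to0$.

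We have $\sigma_j-\delta_j=\alpha\sigma_j-\gamma\pi$, so it suffices to treat the case $\gamma\pi<\alpha\sigma_j$. Lemma 6.2 and (3) with $a=\sigma_j$ then give
$$\|v\|\leqslant\sqrt{A\alpha\,\omega(\sigma_j)/\gamma},\qquad \omega(r)\leqslant\omega(\sigma_j)+\sqrt{\alpha\,\omega(\sigma_j)/\gamma}.$$
Inserting these bounds in (10), we obtain
$$\varepsilon\alpha\leqslant\psi(u_j)+(1+\sqrt A)\sqrt{\alpha\,\psi(u_j)/\gamma}.$$
This quadratic inequality for $\sqrt{\alpha/\psi(u_j)}$ implies $\alpha\leqslant A_1\psi(u_j)$, with $A_1$ depending only on $\varepsilon$, $A$ and $\gamma$. $\square$

*Proof of Theorem 6.1.* By Proposition 5.3, a run either stops in Step 1, at a KKT point with multiplier $0$, or produces infinitely many serious iterates.

Let $x^j\to x^*$ along a subsequence. After a further extraction, the accepted values of $\tau$ are either bounded or tend to $+\infty$. In the first case we take the accepted tangent programs, for which $\delta_j\to0$ gives $\beta\sigma_j\to0$ and $E\to0$. In the second case we take the last increase step of each loop, and (9) and Lemma 5.1(ii) give the same two limits. As $\sigma$ is positive and nondecreasing and $u_j\leqslant\bar u$, it follows that $\beta u_j\to0$. By Lemma 5.2(i), $x^*$ is an F. John point.

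(i) $\Rightarrow$ (ii). If a run jams, then (10) holds for some $\varepsilon$ and $j_0$, by Lemma 5.2(ii) and the compactness of $\mathcal L$. Lemma 6.3 shows that $A_1\psi(u_j)\leqslant1/2$ for large $j$. For these $j$, that lemma and (8) give
$$\delta_j\geqslant\sigma_j/2,\qquad u_{j+1}\geqslant u_j/2,\qquad u_j-u_{j+1}\leqslant2A_1\psi(u_j)\,\delta_j .$$

Let $W(u)=\int_u^1dr/\psi(2r)$. If $u_{j+1}<u_j$, then $\psi(2r)\geqslant\psi(u_j)$ for $r\in[u_{j+1},u_j]$. Therefore
$$W(u_{j+1})-W(u_j)\leqslant2A_1\delta_j,$$
and this is trivial if $u_{j+1}\geqslant u_j$. Since $\sum_j\delta_j<+\infty$, the sequence $W(u_j)$ is bounded above. As $u_j\to0$, the function $1/\psi$ is integrable near $0$.

Consequently $u/\psi(u)\leqslant\int_0^udr/\psi(r)\to0$, so $\psi(u)\leqslant2\omega(\sigma(u))$ for small $u$. Hence $1/(\omega\circ\sigma)$ is integrable near $0$, which contradicts (2).

Statement (ii) implies (iii) and (iv). The implications (iii) $\Rightarrow$ (i) and (iv) $\Rightarrow$ (i) follow from Propositions 7.1 and 7.2 below. $\square$

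For $\sigma(u)=u$ and $\omega(r)=r\log^a(1/r)$ near $0$, with $a\geqslant0$, condition (2) holds exactly when $a\leqslant1$. For $\sigma(u)=\min\{u,u^p\}$ with $p\geqslant1$ and $\omega(r)=r^a$ with $0<a\leqslant1$, it holds exactly when $ap\geqslant1$.

**Corollary 6.4.** *Let (1) be of class $\omega$, assume (2), and consider an infinite run. If $x^j$ converges, its limit is an asymptotic KKT point. If $f$ is convex and $h$ is quasiconvex, then, whether or not $x^j$ converges,*
$$f(x^j)\to\inf\{f(y):y\in\mathbf C,\ h(y)<0\}.$$

*Proof.* The iterates are strictly feasible, and $f(x^j)$ decreases to the value of $f$ at each accumulation point. Apply Theorem 6.1 and Lemma 2.2(ii). $\square$

The second assertion allows $\nabla h$ to vanish on the entire boundary of $\mathcal F$. This is the situation excluded by the nondegeneracy condition in Lasserre's study [12] of convex sets with nonconvex descriptions.

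**Corollary 6.5.** *For each problem as in Remark 3.1 there are $\omega$ and $\sigma$ for which no run of Algorithm 4.1 jams. For each choice of $\omega$ and $\sigma$, the algorithm jams on some problem with $f$ linear and $h$ continuously differentiable.*

*Proof.* For the first claim, take $\omega$ from Remark 3.1 and $\sigma(u)=\max\{r\leqslant u:\omega(r)\leqslant u\}$. Then $\omega(\sigma(u))\leqslant u$, so (2) holds.

For the second claim, consider
$$r\mapsto\sup\big(\{0\}\cup\{\sqrt u:0<u\leqslant1,\ \sigma(u)\leqslant r\}\big).$$
This function is bounded and tends to $0$ with $r$, so it is majorized by a modulus $\hat\omega$. Then $\hat\omega(\sigma(u))\geqslant\sqrt u$ on $(0,1]$, and Proposition 7.1 applies with $\hat\omega$. $\square$

## 7. Examples of jamming

We denote points of $\mathbb R^2$ by $(s,t)$, and write $d=(d_s,d_t)=y-x$. The first two constructions work whichever modulus is used in the downshift (5).

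**Proposition 7.1.** *Suppose that (2) fails. There is a nonincreasing function $h=h(s)$ of class $C^{1,\omega}$, negative exactly for $s>0$ and positive exactly for $s<0$, with the following property. For $f=s+t$, $\mathbf C=[-1,1]^2$ and a suitable starting point, every run of Algorithm 4.1 converges to $(0,0)$. This point is not an asymptotic KKT point, and the solution of (1) is $(0,-1)$.*

*Proof.* Choose $u_1>0$ so small that
$$T\sigma(u_1)<2,\qquad\theta\,\omega(\sigma(u_1))<1-\gamma,\qquad\int_0^{u_1}\frac{du}{\omega(\sigma(u))}<1 .$$
Define $\sigma_j=\sigma(u_j)$, $\omega_j=\omega(\sigma_j)$ and $u_{j+1}=u_j-\sigma_j\omega_j$. Then $u_j$ is positive and decreases to $0$. By monotonicity,
$$\sum_j\sigma_j=\sum_j\frac{u_j-u_{j+1}}{\omega_j}\leqslant\int_0^{u_1}\frac{du}{\omega(\sigma(u))}<1 .$$

Put $s_j=\frac12\sum_{i\geqslant j}\sigma_i$ and $\zeta(r)=3r^2-2r^3$. Let $h(s)=s^2$ for $s\leqslant0$, let $h(s)=-u_1$ for $s\geqslant s_1$, and let
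$$h(s)=-u_{j+1}-\sigma_j\omega_j\,\zeta\!\left(\frac{2(s-s_{j+1})}{\sigma_j}\right)\qquad\text{on }[s_{j+1},s_j].$$
On this interval $|h'|\leqslant3\omega_j$ and $|h''|\leqslant24\omega_j/\sigma_j$. By concavity of $\omega$, it follows that $|h'(s)-h'(s')|\leqslant24\,\omega(|s-s'|)$ there. Since $h'$ vanishes at every $s_j$ and at $0$, we obtain $h\in C^{1,\omega}$.

We claim that the serious iterates are $x^j=(s_j,s_j)$. At $x^j$ the first model is $\max\{d_s+d_t,-\sigma_j\}$. For every $\tau<2/\sigma_j$, the tangent program gives
$$d=-\tfrac12\sigma_j(1,1),\qquad\alpha=\tfrac12\tau\sigma_j,\qquad\pi=\alpha\sigma_j .$$
The trial step is therefore $x^{j+1}$. The value $F(x^{j+1},x^j)=-\sigma_j+\sigma_j\omega_j$ is attained only by the branch of $h$, and $\rho=1-\omega_j/\alpha$.

If the step is rejected, the cutting plane is constant and lies strictly below $m_0^h$. The model is unchanged, $\tilde\rho=1$, and $\tau$ is multiplied by $\theta$. The new value of $\alpha$ is less than $\theta\omega_j/(1-\gamma)<1$, so $\tau<2/\sigma_j$ still holds. Hence the same trial step is repeated until it is accepted.

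The limit $(0,0)$ is interior to $\mathbf C$, and the second component of $\nabla f+\lambda\nabla h$ equals $1$ everywhere. So it is not an asymptotic KKT point. $\square$

The next example has a smooth constraint. The rough objective forces $\tau$ upwards, and this suppresses the component of the step that points away from the boundary.

We use the following case of the Whitney–Glaeser extension theorem [9]. *If $Y\subset\mathbb R^n$ is bounded and $b:Y\to\mathbb R$ satisfies $|b(y)-b(y')|\leqslant K\Omega(\|y-y'\|)$, then $b$ has a $C^{1,\omega}$ extension to $\mathbb R^n$ whose gradient vanishes on $Y$.*

**Proposition 7.2.** *Let $\sigma(u)=u$ and $\int_0^1du/\omega(u)<+\infty$. There are $f\in C^{1,\omega}$ and a quasiconvex $h\in C^{1,1}$ such that Algorithm 4.1, on $\mathbf C=[-1,1]^2$ and with $\tau_1=\kappa$ in every inner loop, converges from a suitable starting point to a point that is not an asymptotic KKT point.*

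*Proof.* Replacing $\omega$ by $\min\{\omega(r),r^{2/3}\}$ preserves the convergence of the integral, so we assume $\omega(r)\leqslant r^{2/3}$. Convergence also implies $\omega(u)/u\to+\infty$ as $u\to0$.

Let $w$ be the odd function that inverts $u\mapsto\int_0^udr/\omega(r)$ on $[0,+\infty)$. Then $w'=\omega(|w|)$, and almost everywhere $|w''|\leqslant\omega(|w|)^2/|w|\leqslant|w|^{1/3}$. Put
$$h=-w(\xi),\quad \xi=s+t,\qquad f=t+b,$$
where $b$ is constructed below. For $\omega(r)=r^{2/3}$, the constraint is simply $h=-(s+t)^3/27$.

Start at $x^1=(0,\xi_1)$, with $\xi_1>0$ small. In what follows, $o(1)$ denotes quantities that tend to $0$ with $\xi_1$, uniformly in $j$ and $\tau$.

*Trial steps.* At a point with slack $u$ and $\nabla b=0$, put $q=\omega(u)$. The first model is $\max\{d_t,\,-u-q(d_s+d_t)\}$. For $\kappa\leqslant\tau\leqslant2\theta q/u$, both planes are active, and
$$\beta=\frac{1+q-\tau u}{(1+q)^2+q^2}=1-o(1),\qquad d_s=\frac{\beta q}{\tau},\qquad d_t=-\frac{u+qd_s}{1+q}=-(1+o(1))u .$$
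The last estimate uses $q^2\leqslant u^{4/3}$.

Given $x^j=(s_j,t_j)$, let $\bar\tau$ be the first of the numbers $\kappa,\theta\kappa,\theta^2\kappa,\dots$ that is at least $2q_j/u_j$. Let $Y_j$ consist of the trial steps for $\tau=\kappa,\dots,\bar\tau$, and define $x^{j+1}$ to be the last of them.

For this last step $0<d_s\leqslant u_j/2$, so $\xi$ decreases by an amount between $0.4u_j$ and $1.1u_j$. Convexity of $w$ on $[0,+\infty)$ gives $u_j\leqslant q_j\xi_j$ and $u_j-u_{j+1}\leqslant1.1q_ju_j$. It follows that
$$\xi_j\downarrow0,\qquad \sum_ju_j\leqslant2.5\,\xi_1,\qquad u_j\leqslant2u_{j+1},\qquad\|x^{j+1}-x^j\|\leqslant2u_j .$$
Thus $x^j$ converges to a point $x^*$. This point and all the sets $Y_j$ lie in the interior of $\mathbf C$.

For $\tau<\bar\tau$ we have $d_s(\tau)\geqslant u_j/3$. Since $\beta$ decreases with $\tau$, also
$$d_s(\tau)-d_s(\theta\tau)\geqslant(1-\theta^{-1})\,d_s(\tau).\tag{11}$$
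Moreover $|d_t|\leqslant4d_s$, so $\pi=\tau\|d\|^2\leqslant17q_jd_s$.

*The objective.* With $B=17/(1-\theta^{-1})$, set $b(x^1)=0$ and
$$b(y)=Bq_j\,(y_s-s_{j+1})\qquad\text{for }y\in Y_j .$$
Then $b(x^{j+1})=0$, and (11) gives $b(y)\geqslant\pi$ at the other points of $Y_j$.

We check the extension condition. Let $y\in Y_j$ and $y'\in Y_i$ be distinct, with $i\geqslant j$ and $\Delta=\|y-y'\|$. The constants below do not depend on $i$ or $j$.

If $i=j$, then $u_j=O(\Delta)$ by (11), and $|b(y)-b(y')|\leqslant Bq_j\Delta$.

If $i>j$, put $S=\sum_{l=j+1}^iu_l$. The $t$-coordinates of the points of $Y_l$ are within $o(1)u_l$ of $t_{l+1}$, and $t_{j+1}-t_{i+1}=(1+o(1))S$. Hence $\Delta\geqslant S/2$. Therefore $u_j$, $\|x^{j+1}-x^{i+1}\|$ and $|q_j-q_i|=|w'(\xi_j)-w'(\xi_i)|$ are all $O(\Delta)$. Since $0\leqslant y'_s-s_{i+1}\leqslant q_j/\kappa$, we obtain
$$|b(y)-b(y')|\leqslant Bq_j\big(\Delta+|s_{j+1}-s_{i+1}|\big)+B|q_j-q_i|\,q_j/\kappa=O(q_j\Delta).$$

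In both cases $q_j=\omega(u_j)=O(\omega(\Delta))$, so $|b(y)-b(y')|=O(\Omega(\Delta))$. The remaining point $x^1$ is at a positive distance from $\bigcup_jY_j$ and only affects the constant. Thus $b$ extends to a $C^{1,\omega}$ function whose gradient vanishes at all these points.

*The run.* At $y\in Y_j$, the branch of $f$ equals $\phi(y)+b(y)$. The branch of $h$ equals $\phi(y)+o(1)\pi$, because $w''=o(1)$ on the relevant interval and $\pi\geqslant\kappa\|d\|^2$.

For $\tau<\bar\tau$, therefore, only $f$ attains the maximum, and $\rho\leqslant0$. The cutting plane is parallel to $m_0^f$ and lies strictly below it. The model is unchanged, $\tilde\rho=1$, and $\tau$ is increased. For $\tau=\bar\tau$ we have $\rho=1-o(1)$, and $x^{j+1}$ is accepted.

By continuity $\nabla f(x^*)=(0,1)$, while all gradients of $h$ are multiples of $(1,1)$. Hence $x^*$ is not an asymptotic KKT point. $\square$

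We finally turn to the unmodified method [7, Algorithm 5.1], taken with $Q_j=0$ and without recycling. At a feasible $x$ it uses $F(y,x)=\max\{f(y)-f(x),h(y)\}$ and the single exactness plane $m_0=m_0^f$. At a null step it adds the tangent to $F(\cdot,x)$ at $y^k$, lowered if necessary until its value at $x$ is at most $-c\|y^k-x\|^2$. Its quotients are
$$\rho_k=\frac{F(y^k,x)}{\phi_k(y^k)},\qquad \tilde\rho_k=\frac{\max\{m_0,m_k\}(y^k)}{\phi_k(y^k)}.$$
If its first inner loop starts with $\tau_1=\kappa$ and no increase occurs, all later loops also start with $\tau_1=\kappa$.

**Proposition 7.3.** *Let $c/\kappa\leqslant\min\{1/20,\tilde\gamma-\gamma\}$. There is a problem with $f$ linear, $h\in C^{1,1}$ and $\mathcal F$ a rectangle on which this algorithm, started with $\tau_1=\kappa$ at a suitable strictly feasible point, converges to a point that is neither optimal nor an asymptotic KKT point.*

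*Proof.* Replacing $f,h,\mathbf C$ by $\kappa^{-1}f(\kappa\,\cdot)$, $\kappa^{-1}h(\kappa\,\cdot)$, $\kappa^{-1}\mathbf C$ transforms a run with parameters $(1,c/\kappa)$ into a run with parameters $(\kappa,c)$. So we may assume $\kappa=1$.

Take $f=t$, $h=h(s)$ and $\mathbf C=[-3,3]^2$. Put $\eta_j=(9/10)^j\eta_0$, where $0<3\eta_0^2<\gamma c$. We shall choose
$$\lambda_j\in[\tfrac9{10}\eta_j,\eta_j],\qquad\lambda_0=\eta_0,\qquad s_j=\sum_{i\geqslant j}\lambda_i,$$
and prescribe
$$h(s)=-\eta_j^2+\eta_j(s-s_j)\quad\text{on }I_j=\big[s_j-\tfrac{10}9\eta_j,\ s_j-\tfrac9{10}\eta_j\big]\ni s_{j+1}.$$

The gap between $I_{j+1}$ and $I_j$ has length between $\eta_j/2$ and $\eta_j$. We fill it by cubic Hermite interpolation. The values at its endpoints lie in $[-3\eta_j^2,-\frac32\eta_j^2]$, and the two slope terms contribute at most $\frac8{27}\eta_j^2$. So the cubic is negative, and its second derivative is bounded independently of $j$. Put $h(s)=s^2$ for $s\leqslant0$, and continue $h$ affinely to the right of $I_0$. Then $h'$ is Lipschitz and $\mathcal F=[0,s_0+\eta_0]\times[-3,3]$.

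For $0<a<1$ and $\eta>0$, the minimum of $\max\{d_t,-a+\eta d_s\}+\frac12\|d\|^2$ is attained at
$$d_t=-\alpha,\qquad d_s=-(1-\alpha)\eta,\qquad\alpha=\frac{a+\eta^2}{1+\eta^2}.\tag{12}$$
There the model value is $-\alpha$, and $\|d\|^2\leqslant\alpha$.

We follow the inner loop at $x^j=(s_j,t_j)$, $j\geqslant1$, with $\tau=1$. The first trial step is $d=(0,-1)$. It is rejected because $h(s_j)\geqslant-2\eta_{j-1}^2>-\gamma$, and it yields $m_1=-c+\eta_{j-1}d_s$.

The second trial step is given by (12) with $\alpha\in[c,2c]$, so its $s$-coordinate lies in $I_j$. It is rejected because $\rho_2\leqslant3\eta_j^2/c<\gamma$.

A null step $x^j+d^k$ with $s$-coordinate in $I_j$ has only the branch of $h$ active, and it produces
$$m_k=-a_k+\eta_jd_s,\qquad a_k=\max\{\eta_j^2,\ c\|d^k\|^2\}\leqslant c .$$
Suppose inductively that $a_2\geqslant\dots\geqslant a_k$. Then $m_k$ dominates all earlier cutting planes on $\{d_s\leqslant0\}$. The next trial step is thus given by (12) with $(a,\eta)=(a_k,\eta_j)$, whether or not older planes have been aggregated. It has $\alpha\leqslant2a_k\leqslant1/10$, so $-d_s\in[\frac9{10}\eta_j,\eta_j]$ and its $s$-coordinate is again in $I_j$. If it is rejected, then
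$$a_{k+1}\leqslant\max\{\eta_j^2,\ 2ca_k\}\leqslant a_k .$$

Unless a step is accepted earlier, we reach $a_k=\eta_j^2$ after finitely many steps. The model is then exact at the next trial step, which is accepted. The accepted value of $-d_s$ is determined by $c$, $\gamma$ and $\eta_j$ alone, and we take it as the definition of $\lambda_j$.

At each null step the tangent is negative at $x^j$, so it is lowered by at most $c\|d^k\|^2\leqslant c|\phi_k(y^k)|$. Hence $\tilde\rho_k\leqslant\rho_k+c<\tilde\gamma$, and $\tau$ does remain equal to $1$.

The acceptance test gives $t_j-t_{j+1}\leqslant2\eta_j^2/\gamma$, and these bounds sum to less than $1$. Starting from $(s_1,0)$, all trial steps are therefore interior to $\mathbf C$, and $x^j\to(0,t^*)$ with $t^*>-1$. The optimal value is $-3$. As before, the second component of $\nabla f+\lambda\nabla h$ is identically $1$, so the limit is not an asymptotic KKT point. $\square$

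## 8. Conclusion

Convergence to a critical point of the constraint can be a real failure of the progress function bundle method, even for $C^{1,1}$ data. For Algorithm 4.1 on problems of class $\omega$, jamming is excluded exactly when $\omega\circ\sigma$ satisfies Osgood's condition. The guarantee concerns at least one accumulation point, and it requires a strictly feasible start and a downshift adapted to $\omega$. The examples are built for particular starting points, and we make no claim about how often jamming occurs.
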